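# A short proof of posterior consistency for Bayesian Huff curves

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Guha, Roy and Roy on posterior consistency for stochastically ordered regression curves under a Bernstein–Dirichlet prior. We keep their assumptions on the design, the working variances and the sample sizes. For responses in $[0,1]$, their continuity assumption on the error laws is not needed, and their condition $m=o(N)$ on the degree $m\to\infty$ and the sample size $N$ is relaxed to $\log m=o(N)$. Like the original proof, ours uses convergence of the average likelihood weight to its finite population value. This is automatic when the working variances are bounded away from zero, and an example shows that it cannot be omitted in general.

**AMS 2000 subject classifications:** Primary 62G20, 62G08; secondary 62F15.

**Keywords and phrases:** Posterior consistency, stochastic ordering, Bernstein polynomial, stick-breaking, monotone regression.

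## 1. Introduction

We give a simple proof of posterior consistency for a family of ordered monotone regression curves on $[0,1]$. The model, the prior and the theorem are due to Guha, Roy and Roy [3], who used them to estimate Huff curves, the quantile curves of accumulated rainfall during a storm. Bernstein–Dirichlet priors go back to Petrone [9]. Bernstein priors were developed for ordered distributions in [6] and for shape restricted regression in [2].

The proof in [3], which is the only one we know, follows Schwartz [10] in bounding the numerator and the denominator of the posterior separately; see [7, Section 3.2] and [8] for general forms of this step. The work lies in controlling the likelihood uniformly and in bounding the prior mass near the truth. For the likelihood, [3] uses a finite net of piecewise linear curves, a quantile coupling of the errors and two remainder estimates. For the prior, it uses an induction on the number of knots, followed by conditioning on blocks of knots.

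We keep the outer step and replace both of these arguments. For the prior, we round the true curves to staircases with a bounded number of steps and lift the $k$th staircase by $k$ steps. All curves near these staircases are automatically ordered, so it is enough to place finitely many atoms correctly. For the likelihood, we note that it depends on a curve $F$ linearly through $F$ and $F^2$. Both are distribution functions (cdfs), so it is enough to consider indicators of half-lines.

The tools are classical. Prescribing the first few terms of Sethuraman's series [11] is a familiar way to prove support properties; see, for example, [1]. Yang and Dunson [13] combined sparse approximation with polynomial lower bounds for the mass of symmetric Dirichlet laws near sparse vectors, with smaller Dirichlet parameters and no order constraint. Maxima of partial sums are a standard device in monotone regression [5, 12], and we handle them by the usual Pólya–Glivenko–Cantelli argument. Our contribution is the treatment of the order constraint and the short proof that results.

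One point in the statement needs care. The proof in [3] uses convergence of the average likelihood weight, which is (2.4) below, although this does not follow from the assumptions listed there. We state it explicitly, and we show in Remark 2 that the theorem is false without it.

## 2. Bayesian estimation

### 2.1. Model

Let $F_1^*\le\dots\le F_K^*$ be nondecreasing functions on $[0,1]$ with $F_k^*(0)=0$ and $F_k^*(1)=1$. We observe
$$y_{ik}=F_k^*(x_{ik})+e_{ik},\qquad 1\le i\le n_k,\quad 1\le k\le K, \tag{2.1}$$
where, given the design points, the errors are independent with mean zero. As in [3, Section 3.1], the responses satisfy $0\le y_{ik}\le1$; unbounded errors are treated in Remark 1. We index the experiments by $N=\max_k n_k$. The data may form a single sequence or a triangular array.

For given working variances $\sigma^2_{x,k}$, put $w_k(x)=\sigma_{x,k}^{-2}$. The normal working likelihood of $\mathbf F=(F_1,\dots,F_K)$ is proportional to
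$$L(\mathbf F)=\exp\Big\{-\frac12\sum_{k=1}^K\sum_{i=1}^{n_k}w_k(x_{ik})\big(y_{ik}-F_k(x_{ik})\big)^2\Big\}. \tag{2.2}$$
All candidate curves agree at $0$ and at $1$, so we may set $w_k(0)=w_k(1)=0$.

### 2.2. Prior specification

Write
$$b_mG(x)=\sum_{j=0}^m p_{j,m}(x)\,G(j/m),\qquad p_{j,m}(x)=\binom mj x^j(1-x)^{m-j}.$$
Let $G_1,\dots,G_K$ be independent random cdfs whose masses at $1/m,2/m,\dots,1$ have the Dirichlet$(1/m,\dots,1/m)$ law. The prior $\Pi_m$ is the law of the tuple of cdfs $(b_mG_1,\dots,b_mG_K)$ conditional on
$$G_1(j/m)<\dots<G_K(j/m)\qquad\text{for }0<j<m. \tag{2.3}$$
This is the prior (3.4) of [3]. Both $\Pi_m$ and the posterior $P_N(d\mathbf F\mid\mathbf Y)\propto L(\mathbf F)\,\Pi_m(d\mathbf F)$ are carried by the class $B^K_{m,\uparrow}$ of such ordered Bernstein tuples.

### 2.3. Posterior consistency

The assumptions of [3] are the following, for each $k$.

- **A1:** The empirical law $H_{k,N}$ of the design points converges weakly to an absolutely continuous law $H_k$. For a random design sampled from $H_k$, this convergence holds almost surely.
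- **A2:** If $Q_{x,k}$ is the error cdf at $x$, the quantile function $Q_{x,k}^{-1}$ is continuous in $x\in(0,1)$ for the uniform distance. (In [3] this is expressed through $|Q_{x,k}^{-1}(Q_{x',k}(z))-z|$.)
- **A3:** The function $w_k$ is positive, continuous and Lebesgue integrable on $(0,1)$.
- **A4:** $N\to\infty$ and $n_k/N>k_0>0$.
- **A5:** $m\to\infty$ and $N/m\to\infty$.

The last paragraph of the proof of Theorem 1 in [3] also uses
$$\int w_k\,dH_{k,N}\longrightarrow\int w_k\,dH_k<\infty, \tag{2.4}$$
and in fact uses it on every cell of a partition. For random designs we understand (2.4) almost surely, and for an i.i.d. sequence with $\int w_k\,dH_k<\infty$ it is the strong law. For any design, it follows from A1 and A3 when $w_k$ is bounded, as it is in all the numerical work of [3].

Let $\mu_k$ be the finite, atomless measure $w_k\,dH_k$. The distance and the neighborhoods of [3] are
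$$d_K^2(\mathbf F,\mathbf F')=\sum_{k=1}^K\int(F_k-F_k')^2\,d\mu_k,\qquad U_\epsilon=\{\mathbf F:d_K^2(\mathbf F,\mathbf F^*)<\epsilon\}.$$

**Theorem 1.** *In model (2.1) with responses in $[0,1]$, assume A1, A3, A4 and (2.4). Let $m\to\infty$ with $\log m=o(N)$, as is the case under A5. Then for every $\epsilon>0$, almost surely,*
$$\limsup_{N\to\infty}\frac1N\log P_N(U_\epsilon^c\mid\mathbf Y)\le-\frac{k_0\epsilon}{2}.$$
*In particular, $P_N(U_\epsilon\cap B^K_{m,\uparrow}\mid\mathbf Y)\to1$ almost surely.*

The next two remarks concern the scope of the theorem and are not used in its proof.

**Remark 1.** *Theorem 1 also holds for unbounded responses, provided that A2 holds, the observations on each curve are the initial terms of a single sequence, and $S_{k,N}=n_k^{-1}\sum_i w_k(x_{ik})e_{ik}^2$ is almost surely bounded in $N$.* The Cauchy–Schwarz step in [3] relies on the same bound.

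**Remark 2.** *Condition (2.4) cannot be omitted. There is a fixed design example with $K=1$, $F^*(x)=x$ and beta distributed responses in which A1–A5 hold, but $\liminf_N P_N(U_{1/512}\mid\mathbf Y)=0$ almost surely.*

## 3. Discussion

The argument of [3] pays a factor $1/K!$ at every knot to keep the curves ordered. This gives a prior mass bound of order $(K!)^{-m}$ and leads to A5. Lifting the staircases moves a little mass to the first and last knots, which separates the curves at all interior knots at once. We then pay a factor $1/m$ for each of a bounded number of atoms. This removes the induction and is also the reason that $\log m=o(N)$ suffices.

The likelihood estimate holds over all cdfs and does not involve the degree. Neither part of the proof requires the true curves to be smooth or strictly ordered.

## 4. Appendix

### 4.1. Proofs

Theorem 1 rests on two lemmas, one for the prior and one for the likelihood. Both are stated under the assumptions of the theorem. If the design is random, we condition on it throughout.

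We use Sethuraman's representation [11] in the following form. Let $V_1,V_2,\dots$ be uniform on $(0,1)$ and $Z_1,Z_2,\dots$ uniform on $\{1/m,\dots,1\}$, all independent. Then the random measure
$$\sum_{l\ge1}W_l\,\delta_{Z_l},\qquad W_l=V_l\prod_{s<l}(1-V_s), \tag{4.1}$$
has Dirichlet$(1/m,\dots,1/m)$ masses. For each $R$, the law of $(W_1,\dots,W_R)$ does not depend on $m$ and has a positive density on $\{u: u_l>0,\ \sum_l u_l<1\}$.

**Lemma 1.** *For every $r>0$ there are constants $c,C>0$ such that $\Pi_m(U_r)\ge c\,m^{-C}$ for all large $m$.*

*Proof.* Put $\kappa^2=\sum_k\mu_k[0,1]$ and fix an integer $R>K$ with $\kappa(K+1)/R<\sqrt r$. Define cdfs on the knots by $T_k(0)=0$, $T_k(1)=1$ and
$$T_k(j/m)=\frac{\lfloor (R-K)F_k^*(j/m)\rfloor+k}{R},\qquad 0<j<m.$$
Then $|T_k-F_k^*|\le K/R$ at all knots, and $T_{k+1}-T_k\ge1/R$ at the interior knots. Since its values are multiples of $1/R$, the cdf $T_k$ is the empirical cdf of some points $t_{k1},\dots,t_{kR}\in\{1/m,\dots,1\}$, with repetitions allowed.

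Represent the unconditioned $G_1,\dots,G_K$ by independent copies of (4.1), and put $\eta=1/(3R)$. The event
$$E=\big\{Z_{kl}=t_{kl}\ \text{ and }\ W_{kl}>(1-\eta)/R\ \text{ for all }k\le K,\ l\le R\big\}$$
has probability $c\,m^{-KR}$, where $c>0$ does not depend on $m$. On $E$ we have $G_k=(1-\eta)T_k+\eta G_k'$ for some cdf $G_k'$, so $|G_k-T_k|\le\eta$. Since $2\eta<1/R$, the ordering (2.3) holds on $E$. Conditioning on (2.3) therefore cannot decrease the probability of $E$.

On $E$ we also have $|G_k-F_k^*|\le(K+1)/R$ at the knots. The Bernstein weights are nonnegative and sum to one, so
$$d_K(b_m\mathbf G,\mathbf F^*)\le\kappa(K+1)/R+d_K(b_m\mathbf F^*,\mathbf F^*).$$
By the weak law for the binomial distribution, $b_mF_k^*\to F_k^*$ at every continuity point of $F_k^*$, hence $\mu_k$-almost everywhere. The last term thus tends to zero by dominated convergence. Hence $E$ implies $b_m\mathbf G\in U_r$ for all large $m$. □

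In the next lemma we fix $k$ and drop it from the notation.

**Lemma 2.** *Let either $z_i=1$ and $g=1$, or $z_i=y_i$ and $g=F^*$. Then almost surely, uniformly over all cdfs $F$ on $[0,1]$,*
$$\frac1n\sum_{i=1}^n w(x_i)z_iF(x_i)\longrightarrow\int Fg\,d\mu .$$

*Proof.* Put
$$M_N(t)=\frac1n\sum_{i=1}^n w(x_i)z_i\mathbf 1\{x_i\ge t\},\qquad M(t)=\int_{[t,1]}g\,d\mu .$$
Since $F(x)=\int\mathbf 1\{x\ge t\}\,dF(t)$, the two sides in the lemma differ by
$$\Big|\int(M_N-M)\,dF\Big|\le\sup_{0\le t\le1}|M_N(t)-M(t)|. \tag{4.2}$$
Both functions are nonincreasing. So the supremum is at most the largest difference on the grid $\{0,1/l,\dots,1\}$ plus the largest change of $M$ between adjacent grid points. As $M$ is continuous, it suffices to show that $M_N(t)\to M(t)$ almost surely for each fixed $t$.

Suppose first that $w\le a$. The summands are independent and lie in $[0,a]$, so Hoeffding's inequality gives
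$$P\big(|M_N(t)-EM_N(t)|>s\big)\le2e^{-2ns^2/a^2}.$$
This is summable in $N$ by A4, so $M_N(t)-EM_N(t)\to0$ almost surely. Also $EM_N(t)=\int_{[t,1]}gw\,dH_N\to M(t)$ by A1, since the integrand is bounded and has at most countably many discontinuities.

In general, replace $w$ by $\min(w,a)$. This changes $M(t)$ by at most $\int(w-a)^+dH$, and $M_N(t)$ by at most $\int(w-a)^+dH_N$. The second bound converges to the first by (2.4) and A1, and the first tends to zero as $a\to\infty$. □

#### 4.1.1. Proof of Theorem 1

*Proof.* Expand the square in (2.2). Apply Lemma 2 to the cdf $F_k^2$ with $z_i=1$, and to the cdf $F_k$ with $z_i=y_{ik}$. Almost surely, uniformly in $\mathbf F$,
$$-2\log L(\mathbf F)=c_N+\sum_{k=1}^K n_k\int(F_k-F_k^*)^2\,d\mu_k+o(N),$$
where $c_N$ does not depend on $\mathbf F$. By A4, the sum is at least $k_0\epsilon N$ on $U_\epsilon^c$ and at most $rN$ on $U_r$. Lemma 1 now gives, for large $N$,
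$$P_N(U_\epsilon^c\mid\mathbf Y)\le\frac{\int_{U_\epsilon^c}L\,d\Pi_m}{\int_{U_r}L\,d\Pi_m}\le c^{-1}m^{C}\exp\Big\{-\frac{(k_0\epsilon-r)N}{2}+o(N)\Big\}.$$
Since $\log m=o(N)$ and $r>0$ is arbitrary, the theorem follows. □

#### 4.1.2. Proof of Remark 1

*Proof.* Boundedness of the responses was used only in Lemma 2 with $z_i=y_i$. That lemma still applies to the noiseless responses $F^*(x_i)$. So, as in (4.2), it is enough to show that almost surely
$$\sup_t|\rho_N[t,1]|\to0,\qquad\text{where }\rho_N=\frac1n\sum_{i=1}^n w(x_i)e_i\,\delta_{x_i}.$$

Let $I$ be an interval with closure in $(0,1)$. On $I$ the weight $w$ is bounded, and A2 gives $|Q_x^{-1}|\le|Q_{1/2}^{-1}|+\text{const}$. Thus the variables $w(x_i)e_i\mathbf 1\{x_i\in I\}$ are independent and centered, and their absolute values are stochastically dominated by one integrable variable. Averages of such variables tend to zero almost surely [4, Theorem 2.19]. Hence $\rho_N(I)\to0$.

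Now split $[0,1]$ into $l$ equal cells $I_j$. Every $[t,1]$ consists of interior cells together with subsets of at most two further cells. By the Cauchy–Schwarz inequality, $|\rho_N|(I_j)^2\le S_N\int_{I_j}w\,dH_N$. This integral tends to $\mu(I_j)$ by Lemma 2 with $z_i=1$. Therefore
$$\limsup_N\,\sup_t|\rho_N[t,1]|\le2\Big(\sup_N S_N\cdot\max_j\mu(I_j)\Big)^{1/2},$$
and the right side tends to zero as $l\to\infty$. □

#### 4.1.3. Proof of Remark 2

*Proof.* Take $m=\lceil N^{1/3}\rceil$, and choose $j_0\ge3$ so that $m/j\le1/2$ whenever $N=j^2$ and $j\ge j_0$. Start with an equidistributed sequence $(x_i)$ of irrationals in $(0,1)$, and replace $x_{j^2}$ by $1/j$ for $j\ge j_0$. Let $y_i\sim\mathrm{Beta}(x_i,1-x_i)$ independently, so that $F^*(x)=x$. Then A4 and A5 hold, and A1 holds with $H$ uniform. So does A2, because the beta quantile is jointly continuous in $(x,u)\in(0,1)\times[0,1]$.

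Let $w=1+\sum_{j\ge j_0}\tau_j$, where $\tau_j$ is a tent function with its peak at $1/j$. Whatever its height, we can make $\tau_j$ so narrow that it is supported in $(0,2/j)$, has area at most $2^{-j}$, and vanishes at every $x_i$ with $i<j^2$. Then A3 holds. We choose the heights recursively.

Let $N=j^2$, $f=1-(1-1/j)^m\le1/2$ and $a=p_{1,m}(1/j)/2$. Every candidate curve $F=b_mG$ satisfies
$$2a\{1-G(1/m)\}\le f-F(1/j)\le1-G(1/m).$$
Put $B=\{G(1/m)\le1/2\}$ and $A=\{G(1/m)\ge1-a/2\}$, and note that $\Pi_m(A)>0$. If $y_N\ge1/2$, the $N$th squared residual anywhere on $B$ exceeds its value anywhere on $A$ by at least $3a^2/4$. The other squared residuals lie in $[0,1]$. So in that case
$$P_N(B\mid\mathbf Y)\le\Pi_m(A)^{-1}\exp\Big\{\frac12\sum_{i<N}w(x_i)-\frac38a^2w(1/j)\Big\}.$$
The sum involves only the earlier tents. We can therefore take $\tau_j$ so high that the right side is at most $1/j$.

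Outside $B$ we have $F(x)\ge\{1-(1-x)^m\}/2$, which for large $m$ is at least $3/8$ on $[1/8,1/4]$. Since $w\ge1$, this gives $d_1^2(F,F^*)\ge1/512$. Hence $P_{j^2}(U_{1/512}\mid\mathbf Y)\le1/j$ whenever $j$ is large and $y_{j^2}\ge1/2$.

Finally, the $\mathrm{Beta}(x,1-x)$ density is at least $\sin(\pi x)/\pi$, so $\sum_jP(y_{j^2}\ge1/2)=\infty$. By the second Borel–Cantelli lemma, almost surely $y_{j^2}\ge1/2$ for infinitely many $j$. □
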